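# Always Taking the Better Step: Same-Batch Optimizer Selection Stalls at the Directional Rademacher Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** One way to combine optimizers is to compute their updates from the same minibatch and keep the update with the lower loss. We show that this rule can destroy convergence on smooth convex problems, even when it evaluates the population loss exactly. Suppose SGD with batch size $B$ selects its step size in this way on a fraction $\pi$ of its $T$ steps. With the best constant learning rate, its worst-case excess loss is
$$
\Theta\left(\frac{LR^2}{T}+\frac{\sigma R}{\sqrt{BT}}+\pi\,\frac{\sigma R}{\sqrt B}\right),
$$
where $L$ is the smoothness, $R$ the initial distance to a minimizer, and $\sigma^2$ the gradient variance. The factor $\sigma R/\sqrt B$ is the worst-case directional Rademacher complexity of one batch. With selection at every step, $T$ batches are therefore statistically worth one. Nonconvergence occurs already for four convex losses in three dimensions. It also occurs when selecting between SGD and Adam, for any hyperparameters, on a problem where each optimizer alone reaches a small loss.

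## 1 Introduction

The decrease in loss after one update is the most direct way to compare optimizers. Line searches use it to choose a step size, and data selection methods use it to choose examples. Rana et al. (2026) use it to choose between SGD and Adam. They introduce the directional Rademacher complexity, which bounds the gradient sampling error along the available updates, and use it to certify which of two updates from a shared batch has the lower population loss. In their experiments, a rule that switches between the two optimizers can improve on both.

These comparisons concern one step, while training concerns the loss after many steps. Under the Polyak–Łojasiewicz (PL) condition the two are closely linked, because the usual convergence proof uses only the decrease per step. The proof for convex losses is different. It tracks the distance to a minimizer and needs an unbiased update. Selecting an update after seeing the batch introduces a bias. One might expect this bias to be harmless, since it always favors the lower population loss.

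We show that it is not harmless, and we determine its cost.

1. We find the worst-case rate of SGD with step-size selection, up to constant factors, for every batch size, horizon and selection frequency (Theorem 1). At a fixed batch size, about $\sqrt T$ selections can be made without changing the rate, and no more.

2. We construct a problem in the plane on which the loss stays above a multiple of $\sigma R/\sqrt B$ forever, for every learning-rate schedule bounded by $1/L$ (Theorem 2).

3. We prove nonconvergence when every individual loss is convex (Theorem 3). Choosing between two step sizes by a fair coin converges almost surely. Choosing the better one 51% of the time does not.

4. We prove nonconvergence for selection between SGD and Adam with fixed learning rates (Theorem 4).

### 1.1 Related Work

#### 1.1.1 Line Search with Random Directions

Minibatch SGD has excess loss $O(LR^2/T+\sigma R/\sqrt{BT})$ on smooth convex problems (Lan, 2012; Dekel et al., 2012). Cartis and Scheinberg (2018) analyze line search with random gradient estimates and exact function values. Paquette and Scheinberg (2020) allow estimated function values, and Berahas et al. (2026) survey this area. Stich et al. (2013) and Bergou et al. (2020) compare exact losses along random directions. The convex guarantees for these search methods use a bound on a sublevel set or on the iterates. Our results show that unbiased gradients and exact comparisons do not allow that bound to be replaced by the initial distance.

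#### 1.1.2 Bias from Batch-Dependent Updates

Correlation between a step size and the current gradient is a known source of bias. It appears for Adam (Reddi et al., 2018), AdaGrad (Li and Orabona, 2019) and stochastic Polyak steps (Orvieto et al., 2022). Those rules do not observe the population loss. The rules studied here do, and each of their steps is at least as good as the SGD step from the same state and batch. Ren et al. (2018) use a related idea, weighting training examples by their effect on a validation loss.

#### 1.1.3 Greedy Methods and Convex Counterexamples

Wu et al. (2018) show that optimizing the expected next loss favors overly small learning rates. Matching pursuit converges, but with a suboptimal exponent (DeVore and Temlyakov, 1996; Klusowski and Siegel, 2023). Bolte and Pauwels (2022) give a convex function on which the iterates of exact line search fail to converge, although their values reach the minimum.

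It is classical that the gradient of a convex function can tend to zero along a sequence that is not minimizing (Todd, 1989; Auslender and Crouzeix, 1989). The standard example is $x^2/y$ along a parabola, and our hard function is of this type. What we add is unbiased noise under which selection follows such a sequence.

## 2 Setup and Notation

Let $F(\theta)=\mathbb E\,\ell(\theta;Z)$ be the population loss. At step $t$, let $h_t$ be the mean gradient of $B$ fresh independent examples. Write
$$
g_t=\nabla F(\theta_t),\qquad \xi(\theta;Z)=\nabla\ell(\theta;Z)-\nabla F(\theta),\qquad E_t=F(\theta_t)-F_* .
$$
Norms are Euclidean, and $\mathbb E_t$ is expectation conditional on the history before step $t$.

The class $\mathcal P(L,R,\sigma)$ contains the problems, in any dimension, for which:

- $F$ is convex and $L$-smooth;
- $F$ has a minimizer $\theta_*$ with $\|\theta_0-\theta_*\|\le R$;
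- $\mathbb E\,\xi=0$ and $\mathbb E\|\xi\|^2\le\sigma^2$ at every $\theta$.

Put $\sigma_B=\sigma/\sqrt B$.

Fix a compact set of multipliers $W\subseteq[0,1]$ with $1\in W$ and $a:=\min W<1$. Fix also a frequency $\pi\in[0,1]$ and a deterministic schedule $\eta_t\ge0$. *Selected SGD* takes the step
$$
\theta_{t+1}=\theta_t-\eta_tw_th_t .
$$
With probability $1-\pi$, independently of the batch and the past, it uses $w_t=1$. Otherwise it uses
$$
w_t\in\operatorname*{arg\,min}_{w\in W}F(\theta_t-\eta_twh_t),
$$
with any measurable rule for ties. Thus $W=\{1/2,1\}$ compares two learning rates, $W=\{0,1\}$ rejects harmful steps, and $W=[0,1]$ is exact line search on an interval. Ordinary SGD is the case $\pi=0$.

The directional Rademacher complexity of a set $\mathcal U$ (Rana et al., 2026) is
$$
\mathfrak R^{\rm dir}_B(\mathcal U)=\mathbb E\sup_{u\in\mathcal U}\Big|\frac1B\sum_{i=1}^B\varepsilon_i\,\xi(\theta;Z_i)^\top u\Big| ,
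$$
where the $\varepsilon_i$ are independent uniform signs. For the ball of radius $R$, it is at most $\sigma_BR$. It is at least $\sigma_BR/\sqrt3$ when $\xi$ takes two opposite values of norm $\sigma$.

## 3 The Cost of Selection

### 3.1 Worst-Case Rate

We measure the final-window loss with the best constant learning rate:
$$
\mathcal E_T=\inf_{0<\eta\le1/L}\ \sup_{\mathcal P(L,R,\sigma)}\ \operatorname*{mean}_{T/2\le t\le T}\ \mathbb E\,E_t .
$$

**Theorem 1.** *Suppose $0<\sigma_B\le LR$. There are an absolute constant $C$ and a constant $c>0$ depending only on $a$ such that, for all $T,B\ge1$ and $\pi\in[0,1]$,*
$$
c\le\frac{\mathcal E_T}{LR^2/T+\sigma_BR/\sqrt T+\pi\sigma_BR}\le C .
$$

The first two terms are the rate of SGD. The third is the selection frequency times the directional complexity of one batch, and it does not decrease with $T$.

For $\pi=1$, reaching a small excess loss $\varepsilon$ requires batches of order $\sigma^2R^2/\varepsilon^2$. The total cost is $\Theta(L\sigma^2R^4/\varepsilon^3)$ examples. SGD needs only $O(\sigma^2R^2/\varepsilon^2)$, the size of one such batch.

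The third term is attained by one problem at all times, and learning-rate decay does not remove it.

**Theorem 2.** *Let $\pi\in(0,1]$, $\delta\in(0,1)$ and $0<\sigma_B\le LR$. There is a problem in $\mathcal P(L,R,\sigma)$, with two parameters and two equally likely examples, such that for every schedule with $\eta_t\le2\pi R/\sigma_B$,*
$$
\Pr\big(E_t\ge c\,\pi\sigma_BR\ \text{ for all }t\ge0\big)\ge1-\delta .
$$
*Here $c>0$ depends only on $a$ and $\delta$.*

For $\pi\ge1/2$, this covers every schedule bounded by $1/L$. Theorem 2 is proved in Appendix B and Theorem 1 in Appendix C.

### 3.2 Convex Individual Losses

In Theorem 2, only the population loss is required to be convex. Requiring every individual loss to be convex does not restore convergence.

**Theorem 3.** *Fix $W$, $\pi\in(0,1]$, $B\ge1$, $\delta\in(0,1)$ and a schedule with $\sum_t\eta_t^2<\infty$. There are four convex losses on $\mathbb R^3$, with Lipschitz gradients and uniformly bounded gradient noise, whose average attains its minimum, and a starting point with $E_0>0$, such that selected SGD satisfies*
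$$
\Pr\big(E_t\ge E_0/4\ \text{ for all }t\ge0\big)\ge1-\delta .
$$
*If also $\sum_t\eta_t=\infty$, then $E_t\to0$ almost surely on the same problem when $w_t$ is a fixed number in $(0,1]$, or is drawn from $\{a,1\}$ by a fair coin.*

The first conclusion also holds if the steps without selection use the fair coin. Taking $W=\{a,1\}$ and $\pi=0.02$ then gives a rule that picks the better step 51% of the time. The proof is in Appendix D.

### 3.3 SGD and Adam

Consider SGD with rate $\eta_S$ and bias-corrected Adam (Kingma and Ba, 2015) with rate $\eta_A$ and zero initial moments. At each step, both propose an update from the same example, and the proposal with the lower population loss is applied. Adam's moments are updated whichever proposal wins. This is the adaptive method of Rana et al. (2026), with exact comparisons at every step.

**Theorem 4.** *Fix $\eta_S,\eta_A>0$, $\beta_1,\beta_2\in[0,1)$, a stabilizer $\epsilon>0$ and $\delta\in(0,1)$. There is a problem on $\mathbb R^4$ with two equally likely smooth losses, bounded gradient noise, a convex population loss that attains its minimum, and $E_0>0$, such that each of the following holds with probability at least $1-\delta$.*

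1. *SGD alone reaches $E_t\le\delta E_0$.*
2. *Adam alone reaches $E_t\le\delta E_0$.*
3. *Selection between them has $E_t\ge E_0/4$ for all $t\ge0$.*

Along the trajectories analyzed in the proof, every coordinate of the sampled gradient has magnitude at least one. The result therefore does not rely on $\epsilon$ dominating Adam's denominator. The proof is in Appendix E.

## 4 Mechanism and Scope

All three constructions use a convex function that equals
$$
\frac{x^6}{y^4}+K\,\frac{x^7}{y^5}
$$
in the wedge $0<x<y$, where $K$ is large. The noise is tangent to the level curves of the first term. Selection can therefore use the noise only to reduce the second term, and it does so by moving outward along a level curve.

The mean gradient reduces the first term at a rate of order $x^{-2}$. Selection reduces the total loss at a rate of order $Kx^{-2}$. The total loss is bounded below, so the first term falls by only $O(1/K)$ during the whole run.

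Appendix F gives four extensions of this argument:

- Theorem 3 holds for selection among any finite family of distinct fixed preconditioners, applied to three parameter blocks.
- Theorem 2 holds for selecting the better of two minibatches.
- The lower bounds in Theorems 2 and 3 hold up to any prescribed horizon with a strongly convex population loss.
- Theorem 4 holds up to any prescribed horizon with estimated losses and a Rademacher penalty, if the evaluation sample is large enough.

These are worst-case results, and they are consistent with selection helping on particular problems. We do not determine the exact rate for convex individual losses, or for an evaluation sample of fixed size.

## Appendix A. The Hard Function and a Trapping Lemma

For $(x,y)\in\mathbb R^2$, define
$$
I=60\int_0^1\mu^3(x-\mu y)_+^2\,d\mu,\qquad J=105\int_0^1\mu^4(x-\mu y)_+^2\,d\mu,\qquad G=I+KJ .
$$
These functions are convex, nonnegative and zero at the origin, and their gradients are Lipschitz. Let $L_K$ be the smoothness constant of $G$. For $0<x<y$, integration gives
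$$
I=x^6/y^4,\qquad J=x^7/y^5 .
$$
We start from $(K^2,K^3)$, where $I=1$ and $G=2$. Set $M=6/\delta$ and
$$
\Omega=\{I\ge\tfrac12,\ G\le M\},\qquad V=\Big(\frac{2x}{3y},\,1\Big).
$$
Below, $c$ and $C$ denote positive constants that may depend on $\delta$ but not on $K$. Constants written $C_K$ may also depend on $K$.

**Lemma 5.** *If $K\ge6M^2$, the following hold at every $\theta=(x,y)\in\Omega$.*

1. *$K\le x<y/2$ and $(x/y)^2\le C/x$.*
2. *$\|\nabla I\|$ and $\|\nabla G\|$ are at most $8M/x\le1$.*
3. *$\nabla I^\top V=0$ and $\nabla G^\top V=-\Gamma$, where $\Gamma\ge K/(9x^2)$.*
4. *The remainder $G(\theta+\Delta)-G(\theta)-\nabla G(\theta)^\top\Delta$ is at most $C\|\Delta\|^2/x^2$ when $\|\Delta\|\le x/4$. For every $\Delta$, it is at most $C_K(\|\Delta\|^2+\|\Delta\|^4)/x^2$.*

*Proof.* Where $I>0$, the ratio $J/I$ is $7/4$ times the mean of $\mu$ under the density proportional to $\mu^3(x-\mu y)_+^2$ on $[0,1]$. The ratio equals $1/2$ when $x=y/2>0$.

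Suppose $y\le0$ or $x\ge y/2$. Then $(x-\mu y)_+/(1/2-\mu)$ is nondecreasing on $[0,1/2)$. Reweighting by a nondecreasing function can only raise the mean, and so can adding mass on $[1/2,1]$. Hence $J\ge I/2$. If $I\ge1/2$, this gives $G\ge K/4>M$. Also, $I=0$ when $x\le0<y$. Thus $0<x<y/2$ on $\Omega$.

Put $q=x/y$. Then $KIq=KJ\le M$, so $q\le2M/K$. Since $q^2=\sqrt I/x$, we get $x\ge K^2/(6M^2)\ge K$ and $q^2\le\sqrt M/x$. This proves (1).

Differentiation gives
$$
\nabla I=\Big(\frac{6I}x,-\frac{4I}y\Big),\qquad\nabla J=\Big(\frac{7J}x,-\frac{5J}y\Big).
$$
These formulas imply (2) and $\nabla I^\top V=0$. They also give
$$
\Gamma=\frac{KJ}{3y}=\frac{KI^{3/2}}{3x^2}\ge\frac K{9x^2},
$$
which proves (3).

The ball of radius $x/4$ around $\theta$ lies in the wedge $0<x<y$, and both coordinates vary by bounded factors on it. The Hessian of $G$ on this ball therefore has norm at most $C/x^2$. If $\|\Delta\|>x/4$, the remainder is at most $L_K\|\Delta\|^2/2\le8L_K\|\Delta\|^4/x^2$. This proves (4). ∎

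**Lemma 6.** *Let $F_t\ge I_t\ge0$ be adapted processes with $F_0=2$ and $I_0=1$. Let $\tau$ be the first time at which $I_t<1/2$ or $F_t>M$. Fix $T\le\infty$ and suppose that, for $t<\min(\tau,T)$,*
$$
\mathbb E_tF_{t+1}\le F_t-d_t+b_t,\qquad\mathbb E_t(I_t-I_{t+1})_+\le\frac{\delta}{16}(d_t+b_t).
$$
*Here $d_t\ge0$ is adapted, and the $b_t\ge0$ are deterministic with $\sum_tb_t\le1$. Then, with probability at least $1-\delta$, we have $F_t\ge1/2$ at every step up to $T$.*

*Proof.* Put $n=\min(t,\tau,T)$. The process
$$
F_n+\sum_{j<n}d_j+\sum_{j\ge n}b_j
$$
is a nonnegative supermartingale in $t$, with initial value at most $3$. By the maximal inequality, an exit through $F_t>M$ has probability at most $3/M=\delta/2$.

The same supermartingale gives $\mathbb E\sum_{j<\min(\tau,T)}d_j\le3$. Hence
$$
\mathbb E\sum_{j<\min(\tau,T)}(I_j-I_{j+1})_+\le\delta/4 .
$$
An exit through $I_t<1/2$ requires this sum to exceed $1/2$. By Markov's inequality, that has probability at most $\delta/2$. If there is no exit, then $F_t\ge I_t\ge1/2$. ∎

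We write $S$ for a sum of $B$ independent uniform signs, divided by $\sqrt B$. It is symmetric, with $\mathbb ES^2=1$ and $\mathbb ES^4\le3$. Hölder's inequality then gives $\mathbb E|S|\ge1/\sqrt3$.

## Appendix B. A Permanent Loss Floor

We prove Theorem 2. Define
$$
\psi(x,y)=\sqrt{1+\tfrac23x^2+y^2}.
$$
Its gradient is Lipschitz and has norm at most one. On $\Omega$,
$$
\nabla\psi=(y/\psi)V,\qquad\tfrac12\le y/\psi\le1,\qquad1-y/\psi\le C/x. \tag{1}
$$

**A normalized problem.** Take the two losses $\ell_\pm=G\pm(\sqrt B/\pi)\psi$. The population loss is $G$, and the batch gradient is
$$
h=\nabla G+(S/\pi)\nabla\psi .
$$
Assume for now that $\eta_t\le\eta_0\pi^2$, where $\eta_0\le1$ is chosen below. Consider one step from $\theta_t\in\Omega$, and write $\eta=\eta_t$.

Define a comparison multiplier $w^\circ$. It equals $a$ on a selection step with $S\ge0$, and it equals $1$ otherwise. The actual step gives a loss no larger than the step $\Delta^\circ=-\eta w^\circ h$ does. By symmetry of $S$,
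$$
\mathbb E[w^\circ S]=-\tfrac12\pi(1-a)\mathbb E|S| .
$$
Dropping the nonpositive term $-\eta w^\circ\|\nabla G\|^2$ and using (1) and Lemma 5(3), we obtain
$$
\mathbb E_t\,\nabla G^\top\Delta^\circ\le-\frac{\eta(1-a)\mathbb E|S|}2\cdot\frac y\psi\,\Gamma\le-\frac{(1-a)K\eta}{72x^2}.
$$
Also $\|\Delta^\circ\|\le(\eta/\pi)(1+|S|)$ and $\eta/\pi\le1$. By Lemma 5(4), the expected remainder is at most
$$
C_K(\eta/\pi)^2/x^2\le C_K\eta_0\eta/x^2 .
$$
For $\eta_0$ small in terms of $K$, $a$ and $\delta$, it follows that
$$
\mathbb E_tG(\theta_{t+1})\le G(\theta_t)-d_t,\qquad d_t=\frac{(1-a)K\eta}{100x^2}.
$$

The function $I$ is convex, and $\nabla I^\top\nabla\psi=0$ on $\Omega$. For any multiplier in $[0,1]$, therefore,
$$
I(\theta_t)-I(\theta_{t+1})\le\eta w_t\nabla I^\top\nabla G\le\frac{C\eta}{x^2}\le\frac{C}{(1-a)K}\,d_t .
$$
Choose $K$ so that the last coefficient is at most $\delta/16$, and then choose $\eta_0$. Lemma 6, with $b_t=0$, shows that $G(\theta_t)\ge1/2$ for all $t$ with probability at least $1-\delta$.

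**Rescaling.** Let $D=\|(K^2,K^3)\|$, $r=R/D$ and $\kappa=c_0\pi\sigma_BR$. Use the losses $\kappa\,\ell_\pm(\theta/r)$, starting from $r(K^2,K^3)$. Then:

- the origin is a minimizer at distance $R$;
- the noise of one example has norm at most $c_0D\sigma$;
- the population loss has smoothness at most $c_0L_KD^2\sigma_B/R\le c_0L_KD^2L$;
- the point $\theta_t/r$ follows the normalized problem with rates $\eta_t\kappa/r^2\le2c_0D^2\pi^2$.

For $c_0$ small in terms of $a$ and $\delta$, the problem lies in $\mathcal P(L,R,\sigma)$ and these rates are at most $\eta_0\pi^2$. With probability at least $1-\delta$, its excess loss stays at least $\kappa/2$. ∎

## Appendix C. Matching Bounds

We prove Theorem 1. Write $r_t=\|\theta_t-\theta_*\|$ and $e_t=\mathbb EE_t$. Smooth convexity gives $g_t^\top(\theta_t-\theta_*)\ge E_t+\|g_t\|^2/(2L)$. Hence, for $0\le\lambda\le1/L$,
$$
\|\theta_t-\lambda g_t-\theta_*\|^2\le r_t^2-2\lambda E_t. \tag{2}
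$$
Whatever multiplier is used, it follows that
$$
r_{t+1}\le r_t+\eta\|h_t-g_t\|. \tag{3}
$$

### C.1 Upper Bound

**The case $\pi\ge1/2$.** Take $\eta=\min\{1/L,\ R/(\sigma_BT)\}$. By (3) and Minkowski's inequality, $\mathbb Er_t^2\le4R^2$ for $t\le T$. Since $E_t\le\|g_t\|r_t$, we have $\mathbb E\|g_t\|^2\ge e_t^2/(4R^2)$.

Every step is at least as good as the SGD step, so smoothness gives
$$
e_{t+1}\le e_t-\frac{\eta e_t^2}{8R^2}+\frac{L\eta^2\sigma_B^2}2 .
$$
The sequence $\tilde e_t=e_t-tL\eta^2\sigma_B^2/2$ is nonincreasing. While it stays positive, its reciprocal grows by at least $\eta/(8R^2)$ per step. Thus $\tilde e_t\le8R^2/(\eta t)$. For $T/2\le t\le T$, this gives
$$
e_t\le17LR^2/T+16\sigma_BR .
$$

**The case $\pi<1/2$.** Take
$$
\eta=\min\Big\{\frac1L,\ \frac R{\sigma_B\sqrt T},\ \frac R{\pi\sigma_BT}\Big\},
$$
and put $\rho_t^2=\mathbb Er_t^2$. Use (2) on steps without selection and (3) on the others. This gives
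$$
\rho_{t+1}^2\le\rho_t^2-\eta e_t+2\pi\eta\sigma_B\rho_t+\eta^2\sigma_B^2 .
$$
Summing shows that $\bar\rho=\max_{t\le T+1}\rho_t$ satisfies $\bar\rho^2\le3R^2+4R\bar\rho$, so $\bar\rho\le5R$. Summing again gives $\eta\sum_{t\le T}e_t\le23R^2$. The final-window loss is at most $46R^2/(\eta T)$, which has the required order.

### C.2 Lower Bound

Fix $\eta\le1/L$. First take the noiseless loss $\mu\theta^2/2$, with $\theta_0=R$ and $\mu=\min\{L,1/(2\eta T)\}$. Each step multiplies $\theta_t$ by at least $1-1/(2T)$, so $\theta_t\ge R/2$ for $t\le T$. Hence
$$
E_t\ge\tfrac1{16}\min\{LR^2,\ R^2/(\eta T)\}\ge\frac{LR^2}{16T}. \tag{4}
$$
Let $p=\max\{\pi,T^{-1/2}\}$. It remains to find a problem with final-window loss at least $cp\sigma_BR$. There are four cases.

**Case 1: $\eta\le R/(p\sigma_BT)$.** The first inequality in (4) suffices, because $LR^2\ge\sigma_BR$.

**Case 2: $\pi>1/2$.** Here $\eta\le R/\sigma_B\le2\pi R/\sigma_B$ and $p\le2\pi$. Apply Theorem 2 with $\delta=1/2$.

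**Case 3: $R/(p\sigma_BT)<\eta<pR/\sigma_B$.** Here $p^2T>1$, so $p=\pi$. Theorem 2 applies again.

**Case 4: $\pi\le1/2$ and $\eta\ge pR/\sigma_B$.** Take the losses $\lambda\theta^2/2\pm\sigma\theta$, with $\lambda=p\sigma_B/R\le L$ and $\theta_0=0$. Then $\eta\lambda\ge p^2=\max\{\pi^2,1/T\}$.

On a selection step,
$$
\theta_{t+1}^2\ge(1-2\eta\lambda)\theta_t^2-2\eta\sigma_B|\theta_t||S| .
$$
On any other step, $\theta_{t+1}^2$ has conditional mean $(1-\eta\lambda)^2\theta_t^2+\eta^2\sigma_B^2$. Thus $m_t=\mathbb E\theta_t^2$ satisfies
$$
m_{t+1}\ge(1-2\eta\lambda)m_t-2\pi\eta\sigma_B\sqrt{m_t}+\tfrac12\eta^2\sigma_B^2\ge(1-6\eta\lambda)m_t+\tfrac14\eta^2\sigma_B^2 .
$$
The second inequality uses $2\pi\eta\sigma_B\sqrt{m_t}\le4\pi^2m_t+\eta^2\sigma_B^2/4$.

If $6\eta\lambda\le1$, iteration gives $m_t\ge(1-e^{-3})\eta\sigma_B^2/(24\lambda)$ for $t\ge T/2$. Otherwise, the steps without selection already give $m_t\ge\eta^2\sigma_B^2/2\ge\eta\sigma_B^2/(12\lambda)$ for $t\ge1$. In both cases,
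$$
e_t=\lambda m_t/2\ge c\eta\sigma_B^2\ge cp\sigma_BR .\qquad∎
$$

## Appendix D. Four Convex Losses

We prove Theorem 3. Constants in this section may also depend on $a$, $\pi$ and $B$.

**Construction.** For $\theta\in\mathbb R^3$, put $x=\theta_1+\theta_3$, $y=\theta_2$ and $z=\theta_3$. Choose smooth functions $\chi_1,\chi_2$ with values in $[0,1]$ such that

- $\chi_1=0$ below $1/4$ and $\chi_1=1$ above $1/2$;
- $\chi_2=1$ below $1/2$ and $\chi_2=0$ above $3/4$.

Define
$$
k(x,y)=\frac{2x}{3y}\,\chi_1(I)\,\chi_2(x/y)
$$
in the wedge $0<x<y$, and $k=0$ elsewhere. On the support of $k$, we have $x^2\ge I\ge1/4$ and $x\le3y/4$. So $k$ is smooth, with bounded first and second derivatives. On $\Omega$, we have $V=(k,1)$.

Set
$$
F=G(x,y)+\tfrac12z^2,\qquad\psi_1=y+k(x,y)\sin z,\qquad\psi_2=\theta_1-\theta_3 .
$$
The four losses are $F+\sigma_0(\pm\psi_1\pm\psi_2)$, where $\sigma_0>0$ is a small absolute constant. Their gradients are Lipschitz and their noise is bounded. Start from $(K^2,K^3,0)$, where $F=2$. The minimum of $F$ is zero.

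**Convexity.** Convexity is invariant under linear changes of variables, so we work in $(x,y,z)$. Outside the support of $k$, each loss is locally $F$ plus a linear function.

On the support, consider a direction $(xu,yv,\zeta)$. Since $J$ is convex and $I\ge1/4$, the second derivative of $F$ in this direction is at least
$$
I\,(30u^2-48uv+20v^2)+\zeta^2\ge\tfrac1{10}(u^2+v^2+\zeta^2).
$$
The operators $x\partial_x$ and $y\partial_y$ multiply each of $I$ and $x/y$ by a constant. Moreover, $x/y\le1$, and $\chi_1'$ vanishes for $I>1/2$. Hence $k$, $xk_x$, $yk_y$, $x^2k_{xx}$, $xyk_{xy}$ and $y^2k_{yy}$ are bounded by an absolute constant. The second derivative of $k\sin z$ in the same direction is therefore bounded in magnitude by an absolute multiple of $u^2+v^2+\zeta^2$. For small $\sigma_0$, each loss is locally convex everywhere, and so is convex.

**One step.** Suppose $I\ge1/2$ and $F\le M$. Then $(x,y)\in\Omega$ and $|z|\le C$. The gradients with respect to $\theta$ are
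$$
\nabla F=(G_x,G_y,G_x+z),\qquad\nabla I=(I_x,I_y,I_x),
$$
$$
\nabla\psi_1=(0,1,k)+O(|z|),\qquad\nabla\psi_2=(1,0,-1).
$$
Lemma 5 gives
$$
\nabla F^\top\nabla\psi_1=-\Gamma+O(|z|),\qquad\nabla F^\top\nabla\psi_2=-z, \tag{5}
$$
and
$$
|\nabla I^\top\nabla\psi_1|\le\frac{C|z|}x,\qquad\nabla I^\top\nabla\psi_2=0,\qquad|\nabla I^\top\nabla F|\le\frac Cx\Big(\frac1x+|z|\Big). \tag{6}
$$

The batch noise is $h-g=\sigma_0B^{-1/2}(S_1\nabla\psi_1+S_2\nabla\psi_2)$, where $S_1,S_2$ are independent copies of $S$. Jensen's inequality gives $\mathbb E|\alpha_1S_1+\alpha_2S_2|\ge\max_j|\alpha_j|\,\mathbb E|S|$ for all real $\alpha_1,\alpha_2$. By (5),
$$
\mathbb E_t|g^\top(h-g)|\ge c\,(K/x^2+|z|).
$$

On a selection step, compare with the multiplier that equals $1$ when $g^\top(h-g)>0$ and $a$ otherwise. Its expected first-order decrease is at least $\tfrac12\eta_t(1-a)\mathbb E_t|g^\top(h-g)|$. On the other steps, the expected first-order decrease is nonnegative. This remains true if those steps use a fair coin. Since $\mathbb E_t\|h\|^2\le C$, smoothness gives
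$$
\mathbb E_tF(\theta_{t+1})\le F(\theta_t)-d_t+C_K\eta_t^2,\qquad d_t=c\,\eta_t(K/x^2+|z|).
$$
By convexity of $I$, (6) and $x\ge K$,
$$
\mathbb E_t(I_t-I_{t+1})_+\le\eta_t\,\mathbb E_t|\nabla I^\top h|\le\frac{C\eta_t}x\Big(\frac1x+|z|\Big)\le\frac CK\,d_t .
$$

Choose $K$ so that $C/K\le\delta/16$. Multiplying all the losses by a constant has the same effect on the iterates as multiplying the schedule by that constant. We may therefore assume that $C_K\sum_t\eta_t^2\le1/2$, and that every $\eta_t$ is at most the inverse smoothness of $F$. Lemma 6 gives the first conclusion.

**Convergence without selection.** Suppose $w_t$ is independent of the batch and the past, with mean $\bar w>0$. Then (2) and smoothness give
$$
\mathbb E_tr_{t+1}^2\le r_t^2-2\bar w\eta_tE_t+C\eta_t^2,\qquad\mathbb E_tE_{t+1}\le E_t+C_K\eta_t^2 .
$$
The first inequality gives $\sum_t\eta_tE_t<\infty$ almost surely. By the second, $E_t+C_K\sum_{j\ge t}\eta_j^2$ is a nonnegative supermartingale, so $E_t$ converges almost surely. If $\sum_t\eta_t=\infty$, the limit must be zero. This is the usual argument of Robbins and Siegmund (1971). ∎

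## Appendix E. Selection Between SGD and Adam

We prove Theorem 4.

### E.1 Construction

Put $\omega=\eta_A/\eta_S$ and $\phi(p)=p/(p+\epsilon)$. For large $\alpha$, define $\alpha'$ and $\nu$ by
$$
(\alpha'+\epsilon)^2=(\alpha+\epsilon)^2-1,\qquad\nu=\frac\epsilon{(\alpha'+\epsilon)^2}.
$$
Then
$$
\phi'(\alpha')=\nu=\tfrac12\big(\phi(\alpha+1)-\phi(\alpha-1)\big). \tag{7}
$$
Fix $\alpha$ so large that $\alpha'\ge3$ and $\omega\nu\le1/2$. Constants in this section may also depend on $\alpha$, $\omega$, $\beta_1$, $\beta_2$ and $\epsilon$.

For $\theta\in\mathbb R^4$, put $x=\theta_1-\theta_2$ and $y=\theta_3-\theta_4$. With $\psi$ as in Appendix B, define
$$
\ell_s(\theta)=G(x,y)+s\big[\psi(x,y)+\alpha'(\theta_1+\theta_2)+\alpha(\theta_3+\theta_4)\big],\qquad s=\pm1 .
$$
The problem in the theorem has losses $\lambda\ell_s(\theta/\lambda)$ and starts from $\lambda(K^2,0,K^3,0)$. This scaling leaves the gradient values unchanged. It is therefore enough to study $\ell_s$ with rates $\eta=\eta_S/\lambda$ and $\omega\eta$. We first choose $K$ large, and then $\eta$ small.

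The four coordinates of the gradient are
$$
s(\alpha'\pm\psi_x)\pm G_x,\qquad s(\alpha\pm\psi_y)\pm G_y ,
$$
with matching signs in each expression. Where $\|\nabla G\|\le1$, each coordinate has sign $s$ and magnitude in $[1,\alpha+2]$. Every step then has length at most $C\eta$, so we may assume that $(x,y)$ moves by at most one per step.

For a scalar gradient history $h_0,\dots,h_t$, Adam's direction is
$$
\mathcal A_t(h)=\frac{\sum_ia_{t,i}h_i}{\sqrt{\sum_ia'_{t,i}h_i^2}+\epsilon},\qquad a_{t,i}=\frac{(1-\beta_1)\beta_1^{t-i}}{1-\beta_1^{t+1}} .
$$
The weights $a'_{t,i}$ are defined in the same way with $\beta_2$. Both families sum to one over $i\le t$. Both are at most $\beta^{t-i}$, where $\beta=\max\{\beta_1,\beta_2,1/2\}$.

For two histories with the same signs and with magnitudes in $[1,\alpha+2]$, differentiation along the segment between them gives
$$
|\mathcal A_t(h)-\mathcal A_t(\tilde h)|\le C\sum_{i\le t}\beta^{t-i}|h_i-\tilde h_i|. \tag{8}
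$$
Let $s_i$ be the sampled signs. Put $m_t=\sum_ia_{t,i}s_i$ and $m_t'=\sum_ia'_{t,i}s_i$, which lie in $[-1,1]$. On the history $h_i=s_ip+u$, Adam's direction is
$$
U_t(p,u)=\frac{pm_t+u}{\sqrt{p^2+2pum_t'+u^2}+\epsilon},\qquad U_t(p,0)=m_t\phi(p). \tag{9}
$$

### E.2 The Selected Trajectory

Suppose $(x_i,y_i)\in\Omega$ for all $i\le t$, and write $k_i=2x_i/(3y_i)$. Since each step has length at most one,
$$
|k_i-k_t|\le\frac{2(t-i)}{x_t},\qquad\frac1{x_i}\le\frac{1+t-i}{x_t}.
$$
By (1) and Lemma 5(2), the gradient coordinates at time $i$ differ from $s_i(\alpha'\pm k_t)$ and $s_i(\alpha\pm1)$ by at most $C(1+t-i)/x_t$. By (8) and (9), Adam's four directions are
$$
m_t\phi(\alpha'\pm k_t)+O(1/x_t),\qquad m_t\phi(\alpha\pm1)+O(1/x_t).
$$
Now use (7) and $k_t^2\le C/x_t$. The two proposals move $(x,y)$ by
$$
\Delta_S=-2\eta\big(s_tV+O(1/x_t)\big),\qquad\Delta_A=-2\eta\big(\omega\nu m_tV+O(1/x_t)\big).
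$$

By Lemma 5, SGD changes $G$ by at most $-2\eta\Gamma+C\eta/x_t^2$ when $s_t=-1$. Since $|\omega\nu m_t|\le1/2$, Adam changes $G$ by at most $\eta\Gamma+C\eta/x_t^2$ when $s_t=1$. For large $K$, the selected step therefore satisfies
$$
\mathbb E_tG_{t+1}\le G_t-\frac{\eta\Gamma}2+\frac{C\eta}{x_t^2}\le G_t-d_t,\qquad d_t=\frac{K\eta}{20x_t^2}.
$$
For either proposal, convexity of $I$ and $\nabla I^\top V=0$ give
$$
I_t-I_{t+1}\le C\eta/x_t^2\le(C/K)\,d_t .
$$
For large $K$, Lemma 6 proves part 3.

### E.3 Each Optimizer Alone

**SGD.** By (2), $\mathbb E_tr_{t+1}^2\le r_t^2-2\eta G_t+C\eta^2$. For small $\eta$, the right side is at most $r_t^2-\eta\delta$ while $G_t>\delta$. The time to reach $G_t\le\delta$ thus has finite expectation. This proves part 1.

**Adam.** Stop when $G_t\le\delta$, or when $(x,y)$ leaves the box
$$
0<x\le2K^2,\qquad K^3/2\le y\le2K^3 .
$$
Before stopping, the formulas for $\nabla I$ and $\nabla J$ give
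$$
3\delta/K^2\le G_x\le C/K^2,\qquad|G_y|\le4G_x/K. \tag{10}
$$

For $2\le p\le\alpha+1$, equation (9) gives
$$
\partial_uU_t(p,0)=\frac1{p+\epsilon}-\frac{pm_tm_t'}{(p+\epsilon)^2}\ge\frac\epsilon{(p+\epsilon)^2}.
$$
The second derivative in $u$ is uniformly bounded for $|u|\le1$. For large $K$, therefore, $c\le\partial_uU_t\le C$ whenever $|u|\le\|\nabla G\|$.

Replace each past gradient by the gradient of the same example at $\theta_t$. By (8), this changes Adam's direction by at most $C_K\eta$. Adam's step in $(x,y)$ is thus
$$
-\eta m_t\Phi(\theta_t)-\eta(\gamma_tG_x,\ \gamma_t'G_y)+O(C_K\eta^2),\qquad\gamma_t,\gamma_t'\in[c,C], \tag{11}
$$
where
$$
\Phi=\omega\big(\phi(\alpha'+\psi_x)-\phi(\alpha'-\psi_x),\ \phi(\alpha+\psi_y)-\phi(\alpha-\psi_y)\big)
$$
is bounded and Lipschitz.

Fix $T_0$, and consider times $t\le T_0/\eta$ up to stopping. Expand $m_j$ and replace $\Phi(\theta_j)$ by $\Phi(\theta_i)$ in the term containing $s_i$. The geometric decay of the weights gives
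$$
\eta\sum_{j<t}m_j\Phi(\theta_j)=\eta\sum_{i<t}s_i\Phi(\theta_i)\sum_{j\ge i}a_{j,i}+O(\eta+\eta^2t).
$$
The sum on the right is a martingale with increments $O(\eta)$. By Doob's inequality, its maximum tends to zero in probability as $\eta\to0$. So for small $\eta$, with probability at least $1-\delta$, the accumulated first and third terms of (11) have norm at most one throughout.

Work on this event, and put $X_t=\eta\sum_{j<t}G_x(\theta_j)$. Up to and including the stopping time,
$$
-1\le x_t\le K^2+1-cX_t .
$$
Hence $X_t\le CK^2$, and (10) gives $|y_t-K^3|\le CK$. For large $K$, the trajectory can leave the box only through $x\le0$, where $G=0$.

Finally, (10) also gives $X_t\ge3\delta\eta t/K^2$. If $T_0$ is a large enough multiple of $K^4/\delta$, the process must stop by time $T_0/\eta$. It stops with $G_t\le\delta$, which proves part 2. ∎

## Appendix F. Extensions

**Preconditioners.** Let $P_1,\dots,P_m$ be positive definite $d\times d$ matrices, not all equal. Apply each one blockwise to parameters $(\theta^{(1)},\theta^{(2)},\theta^{(3)})\in\mathbb R^{3d}$, and select at every step. Choose $v$ so that the numbers $v^\top P_jv$ are not all equal and have maximum one. Evaluate the losses of Theorem 3 at the three numbers $v^\top\theta^{(i)}$. These numbers follow selected SGD with $W=\{v^\top P_jv:j\le m\}$, so Theorem 3 applies.

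**Minibatch selection.** Draw two batches and apply the SGD step with the lower population loss. In Appendix B, take $\pi=1$ and compare with the batch whose normalized sign sum is $\min(S,S')$. This variable has fourth moment at most $6$ and mean $-\mathbb E|S-S'|/2\le-\mathbb E|S|/2$. The rest of the proof is unchanged.

**Strong convexity.** Fix a horizon $T$, and add $\mu\|\theta\|^2/2$ to every loss in Appendix B or D. The population loss becomes strongly convex, and its minimum is still zero. The first $T$ iterates and their proposals lie in a bounded set that does not depend on $\mu\le1$. From a given state, the proposals and their losses therefore change by $O(\mu)$. For small $\mu$, the hypotheses of Lemma 6 still hold after adding $1/(2T)$ to each $b_t$ with $t<T$.

**Estimated comparisons.** In Theorem 4, score each proposal by its mean loss decrease on $n$ fresh examples, minus an empirical Rademacher penalty over a fixed number of bounded updates. Over a fixed horizon $T$, all the losses involved are bounded. Each score then differs from the true decrease by $O(n^{-1/2})$ in expectation. This adds $O(n^{-1/2})$ to the first inequality of Lemma 6. The second inequality was proved for both proposals, so it is unaffected. For large $n$, Lemma 6 applies with $b_t=1/T$ for $t<T$.

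## References

A. Auslender and J.-P. Crouzeix (1989). Well behaved asymptotical convex functions. *Annales de l'Institut Henri Poincaré, Analyse non linéaire*.

A. S. Berahas, L. Cao and K. Scheinberg (2026). Stochastic and noisy oracles in smooth continuous optimization. arXiv:2610.41086.

E. H. Bergou, E. Gorbunov and P. Richtárik (2020). Stochastic three points method for unconstrained smooth minimization. *SIAM Journal on Optimization* 30(4).

J. Bolte and E. Pauwels (2022). Curiosities and counterexamples in smooth convex optimization. *Mathematical Programming* 195.

C. Cartis and K. Scheinberg (2018). Global convergence rate analysis of unconstrained optimization methods based on probabilistic models. *Mathematical Programming* 169.

O. Dekel, R. Gilad-Bachrach, O. Shamir and L. Xiao (2012). Optimal distributed online prediction using mini-batches. *Journal of Machine Learning Research* 13.

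R. A. DeVore and V. N. Temlyakov (1996). Some remarks on greedy algorithms. *Advances in Computational Mathematics* 5.

D. P. Kingma and J. Ba (2015). Adam: A method for stochastic optimization. *ICLR*.

J. M. Klusowski and J. W. Siegel (2023). Sharp convergence rates for matching pursuit. arXiv:2307.07679.

G. Lan (2012). An optimal method for stochastic composite optimization. *Mathematical Programming* 133.

X. Li and F. Orabona (2019). On the convergence of stochastic gradient descent with adaptive stepsizes. *AISTATS*.

A. Orvieto, S. Lacoste-Julien and N. Loizou (2022). Dynamics of SGD with stochastic Polyak stepsizes: Truly adaptive variants and convergence to exact solution. *NeurIPS*.

C. Paquette and K. Scheinberg (2020). A stochastic line search method with expected complexity analysis. *SIAM Journal on Optimization* 30(1).

A. Rana, A. Das, M. More and D. Gupta (2026). Learning in the right directions: Algorithmically adjusted Rademacher complexity in deep neural networks. arXiv:2611.36586.

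S. J. Reddi, S. Kale and S. Kumar (2018). On the convergence of Adam and beyond. *ICLR*.

M. Ren, W. Zeng, B. Yang and R. Urtasun (2018). Learning to reweight examples for robust deep learning. *ICML*.

H. Robbins and D. Siegmund (1971). A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*.

S. U. Stich, C. L. Müller and B. Gärtner (2013). Optimization of convex functions with random pursuit. *SIAM Journal on Optimization* 23(2).

M. J. Todd (1989). On convergence properties of algorithms for unconstrained minimization. *IMA Journal of Numerical Analysis* 9(3).

Y. Wu, M. Ren, R. Liao and R. Grosse (2018). Understanding short-horizon bias in stochastic meta-optimization. *ICLR*.
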